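# LOGIC SEPARATION ON ARBITRARY COMPACT CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Logic separation is known to recover classes close to Hamming balls from $o(2^n)$ random vertices of the $n$-cube. We ask whether compactness, that is, a small boundary between the classes, is enough by itself. Vertices are sampled independently, and the learning set has expected size $l=2^{n-h}$, where $h\to\infty$ and $h=o(n)$. For the rule as it stands the answer is negative, even with a boundary of size $O(2^n/\sqrt n)$. If $o(l)$ examples may first be edited, there is an exact threshold. For $\varepsilon\ge 3/\sqrt n$, every function with at most $\varepsilon 2^n$ boundary vertices can be recovered on almost all vertices if and only if $\varepsilon\,(h+\log\log n)\to0$. The main instrument is an inequality valid for all Boolean functions: the largest number of disjoint pairs of vertices from different classes within distance $d$ is subadditive in $d$.

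## 1. Introduction

A recognition procedure extends a learning set by relying on some hypothesis about the classes. The compactness hypothesis is metric: few objects lie next to an object of another class. Logic separation [1, 2] uses no distances, and asks only which examples stand between an object and another example. This paper determines how far the first hypothesis justifies the second procedure.

Let a Boolean function $f$ divide $\{0,1\}^n$ into two classes, and let $L$ be a set of vertices, called examples, labelled by $f$. Write $\rho$ for the Hamming distance and $[x,z]$ for the smallest subcube containing $x$ and $z$. A vertex $x$ *sees* an example $z$ if $[x,z]\cap L=\{z\}$. The logic separation rule $F_0$ assigns $x$ to a class when $x$ sees examples of that class and of no other. Otherwise $x$ is *undecided*. This agrees with the definition by reduced disjunctive normal forms, since $x$ lies in a subcube containing examples of one given class only exactly when it sees an example of that class. Closely related areas, on which all justifiable classifiers agree, are studied by Boros et al. [3].

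Denote by $\Gamma_d(f)$ the set of vertices within distance $d$ of the other class. The boundary is $\Gamma(f)=\Gamma_1(f)$, and $f$ is *compact* if $|\Gamma(f)|=o(2^n)$. Aslanyan and Ryazanov [1] consider one family of compact functions: those equal to 0 and 1 on two opposite balls and arbitrary in a thin band between them. They show that $2^{n-o(\sqrt n)}$ random examples suffice for this family. What can be said if only the size of the boundary is known?

Throughout, each vertex enters $L$ independently with probability $p=2^{-h}$. Logarithms are binary, and
$$l=p2^n,\qquad q=1-p,\qquad r=h+\log\log n,\qquad h\to\infty,\qquad h=o(n).$$
Asymptotic statements concern sequences of functions and hold along any infinite set of values of $n$. We say that $f$ is *recovered* if the expected number of undecided or misclassified vertices is $o(2^n)$. It is *recoverable after editing* if this can be achieved by first relabelling or deleting an expected number $o(l)$ of examples. Our negative results allow the editor to know $f$. Our positive result uses only the labelled examples.

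Section 2 describes the undecided area for an arbitrary function and shows that compactness does not imply recovery. Section 3 proves that any function can be corrected in at most $d|\Gamma(f)|$ vertices so that its set $\Gamma_d$ has at most $d|\Gamma(f)|$ elements. Section 4 derives the threshold stated in the abstract. For $l\le 2^n/(\log n)^c$, with $c>0$ fixed, it also gives a necessary and sufficient condition for each individual function.

Several of the instruments have known sources. Proposition 3 is a special case of Plünnecke's theorem on disjoint paths in commutative graphs [4, 5]. We include a short proof, which follows the idea of entropy concavity along interpolations [6, 7]. The version for increasing chains is due to Lehman and Ron [8]. Chakrabarty and Seshadhri [9] used it to compare, up to a constant factor, long and short violations of monotonicity, and theirs is the closest predecessor of Proposition 4 known to us. Editing goes back to Wilson [10], and editing by a minimum vertex cover appears in Gottlieb, Kontorovich and Krauthgamer [11]. The second moment estimates of Section 4 are of the kind used in [1, Proposition 1].

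## 2. Areas of Logic Separation for an Arbitrary Function

Estimate first how far a vertex can see. Fix $\eta>0$ and put $R=\lfloor(1+\eta)r\rfloor$. Call $x$ *screened* if every $R$-dimensional subcube through $x$ meets $L$. A screened vertex sees its nearest example. It sees no example $z$ farther than $R$, because $[x,z]$ then has an $R$-dimensional face containing $x$ but not $z$. Since $p2^R\ge2^{\eta r-1}\log n$ and $r\to\infty$,
$$\mathbf P(x\text{ is not screened})\le C_n^R\,q^{2^R}\le\exp\left(R\ln n-2^{\eta r-1}\log n\right)\to0. \tag{1}$$
Every screened vertex outside $\Gamma_R(f)$ is classified correctly.

For the opposite estimate, let $\eta<1$ and let $Z$ be either class. A single close vertex of $Z$ is unlikely to be sampled, so we show that almost every vertex close to $Z$ is close to many of its elements. Put
$$k=\lfloor(1-\eta/2)h\rfloor,\qquad \lambda=\sqrt{(k+2)/n}\to0,\qquad G_j(x)=\sum_{z\in Z,\ \rho(x,z)\le j}\lambda^{\rho(x,z)}.$$
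Let $T$ be the operator of averaging over the $n$ neighbours. If $\rho(x,z)=i\le k+2$, the average of $\lambda^{\rho(\cdot,z)}$ over the neighbours of $x$ is
$$\frac in\lambda^{i-1}+\left(1-\frac in\right)\lambda^{i+1}\le2\lambda^{i+1}.$$
Hence $TG_j\le2\lambda G_{j+1}$ for $j\le k+1$, and so $T^2G_k\le4\lambda^2G_{k+2}$.

Let $B=\{x: T^2G_k(x)<\lambda G_k(x)\}$, and write $|B|=\beta2^n$. Choose $x$ uniformly and obtain $x'$ from it by two random steps. The two ends are independent and identically distributed given the middle vertex, so $\mathbf P(x,x'\in B)\ge\beta^2$. Symmetry of the pair and Markov's inequality give
$$\beta^2/2\le\mathbf P\big(x\in B,\ G_k(x')\ge G_k(x)\big)\le\lambda\beta .$$
Thus $\beta\le2\lambda\to0$.

Take $x\notin B$ with $d=\rho(x,Z)\le(1-\eta)h$. For large $n$ we have $G_{k+2}(x)\ge G_k(x)/(4\lambda)\ge2G_k(x)$, whence
$$G_{k+2}(x)-G_k(x)\ge G_k(x)\ge\lambda^d.$$
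Each term of this difference is at most $\lambda^{k+1}$. So the number of elements of $Z$ within distance $k+2$ of $x$ is at least
$$\lambda^{d-k-1}\ge\lambda^{-\eta h/2}\ge4^h.$$
With probability at least $1-\exp(-2^h)$ one of them is an example. Reveal $L\cap Z$ and choose its element $z$ nearest to $x$. The interval $[x,z]$ contains no other example from $Z$. It contains an example outside $Z$ with conditional probability at most $p2^{k+2}\to0$. Therefore $x$ sees an example from $Z$ with probability $1-o(1)$.

Apply this both to the class of $x$, where $d=0$, and to the other class. Together with (1) it proves:

**Proposition 1.** Fix $0<\eta<1$, and let $U$ be the undecided area. Uniformly over all Boolean functions $f$, the expected number of misclassified vertices is $o(2^n)$, and
$$\mathbf E\,\big|\Gamma_{(1-\eta)h}(f)\setminus U\big|=o(2^n),\qquad \mathbf E\,\big|U\setminus\Gamma_{(1+\eta)r}(f)\big|=o(2^n).$$

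When $h/\log\log n\to\infty$, the quantities $h$ and $r$ are asymptotically equal. The rule then abstains, up to $o(2^n)$ vertices, on a strip of radius about $\log(2^n/l)$ around the boundary. For bands of width $o(\sqrt n)$ and $h=o(\sqrt n)$, Proposition 1 gives the recovery established in [1].

This strip can be large when the boundary is small. Let $s$ be the greatest integer with $2(2^s-1)\le n$, and fix two disjoint groups of $2^s-1$ coordinates. Let $Z$ consist of the vertices whose restrictions to both groups belong to the Hamming code. Then $|Z|=2^n4^{-s}\le16\cdot2^n/n^2$, and every vertex is within distance 2 of $Z$.

Obtain $f$ from the majority function by reversing its values on $Z$. This adds at most $(n+1)|Z|=O(2^n/n)$ boundary vertices. Yet every $x\notin Z$ whose weight differs from $n/2$ by more than 2 belongs to $\Gamma_2(f)$. From Proposition 1 we obtain:

**Proposition 2.** There are asymptotically balanced functions with $|\Gamma(f)|=O(2^n/\sqrt n)$ for which, whenever $h\to\infty$ and $h=o(n)$, the expected number of undecided vertices is $(1-o(1))2^n$.

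## 3. Structuring by Close Pairs

In the last example the failure is caused by a negligible set of vertices. We now show that this is always the reason when $\Gamma_d(f)$ is much larger than $d|\Gamma(f)|$.

Join two vertices if they belong to different classes and lie within distance $d$. Let $\nu_d(f)$ be the size of a maximum matching in this bipartite graph. By König's theorem, it is also the least number of vertices whose removal leaves the classes at distance greater than $d$. Clearly $\nu_1(f)\le|\Gamma(f)|/2$.

Denote by $S(x,a)$ the ball of radius $a$ centred at $x$. Let $a,b$ be positive integers and $d=a+b$. Consider distinct vertices $x_1,\dots,x_m$ and distinct vertices $z_1,\dots,z_m$ with $\rho(x_i,z_i)\le d$. We first prove
$$\Big|\bigcup_iS(x_i,a)\ \cap\ \bigcup_iS(z_i,b)\Big|\ge m. \tag{2}$$

Consider walks $v_0,\dots,v_d$ whose steps $s_i=v_{i-1}\oplus v_i$ have weight at most 1. Call a distribution on walks admissible if $v_0$ is uniform on the $x_i$ and $v_d$ is uniform on the $z_i$. The admissible distributions form a nonempty compact convex set, so exactly one of them has maximum entropy $H$. It has two properties.

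First, it is invariant under permutations of the steps. Indeed, such a permutation is a bijection on walks that preserves both ends.

Second, it is a Markov chain. Indeed, the Markov chain with the same distributions of the pairs $(v_{i-1},v_i)$ is admissible, and its entropy $H(v_0)+\sum_i H(v_i\mid v_{i-1})$ is no smaller.

The Markov property gives
$$H(v_i\mid v_{i-1})=H(s_i\mid v_0,s_1,\dots,s_{i-1}),\qquad H(v_{i-1}\mid v_i)=H(s_i\mid v_d,s_{i+1},\dots,s_d).$$
The first quantity does not increase with $i$, because invariance under permutations yields
$$H(s_{i+1}\mid v_0,s_1,\dots,s_i)\le H(s_{i+1}\mid v_0,s_1,\dots,s_{i-1})=H(s_i\mid v_0,s_1,\dots,s_{i-1}).$$
The same argument from the other end shows that the second quantity does not decrease. Their difference is $H(v_i)-H(v_{i-1})$, so $H(v_i)$ is concave in $i$. As $H(v_0)=H(v_d)=\log m$, we get $H(v_a)\ge\log m$. All values of $v_a$ lie in the set in (2), which proves (2).

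Now use the theorem of Ford and Fulkerson [12]. It states that two families $P_1,\dots,P_m$ and $Q_1,\dots,Q_m$ have a common set of distinct representatives if and only if
$$\Big|\bigcup_{i\in I}P_i\cap\bigcup_{j\in J}Q_j\Big|\ge|I|+|J|-m\quad\text{for all } I,J.$$
Take $P_i=S(x_i,a)$ and $Q_j=S(z_j,b)$. By (2), applied to the pairs indexed by $I\cap J$, the left side is at least $|I\cap J|\ge|I|+|J|-m$. This gives:

**Proposition 3.** Let $x_1,\dots,x_m$ be distinct, let $z_1,\dots,z_m$ be distinct, and let $\rho(x_i,z_i)\le a+b$ for positive integers $a,b$. Then there are distinct vertices $u_1,\dots,u_m$ and a permutation $\pi$ with $\rho(x_i,u_i)\le a$ and $\rho(u_i,z_{\pi(i)})\le b$ for all $i$.

Apply this to a matching of size $\nu_{a+b}(f)$, with $f(x_i)=0$ and $f(z_i)=1$. The pairs $(x_i,u_i)$ with $f(u_i)=1$ are disjoint, so there are at most $\nu_a(f)$ of them. Likewise there are at most $\nu_b(f)$ pairs $(u_i,z_{\pi(i)})$ with $f(u_i)=0$. Hence $\nu_{a+b}\le\nu_a+\nu_b$.

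Next, for any positive integer $d$, take a set $W$ of $\nu_{2d}(f)$ vertices whose removal leaves the classes at distance greater than $2d$. Let $g(z)$ be the value of $f$ at a vertex outside $W$ nearest to $z$. If $x\notin W$ and $\rho(x,z)\le d$, that nearest vertex is within $2d$ of $x$, so $g(z)=f(x)=g(x)$. Thus $\Gamma_d(g)\subseteq W$, and we conclude:

**Proposition 4.** For every Boolean function $f$ and all positive integers $a,b,d$,
$$\nu_{a+b}(f)\le\nu_a(f)+\nu_b(f),\qquad \nu_d(f)\le d\,\nu_1(f)\le\frac d2\,|\Gamma(f)|.$$
Moreover, some function $g$ differs from $f$ in at most $d|\Gamma(f)|$ vertices and satisfies $|\Gamma_d(g)|\le d|\Gamma(f)|$.

The factor $d$ in $\nu_d\le d\nu_1$ is best possible. For majority with $n$ odd, $\nu_1=C_n^{(n-1)/2}$. A symmetric chain decomposition has $C_n^{(n+1)/2-d}$ chains with at least $2d$ vertices, and each contains $d$ disjoint pairs from different classes at distance $d$. So $\nu_d\sim d\nu_1$ when $d=o(\sqrt n)$.

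## 4. Logic Separation on Edited Learning Sets

The correction in Proposition 4 uses the whole function. The following procedure uses only the learning set. Put $R=\lfloor2r\rfloor$.

1. Join two examples if their labels differ and their distance is at most $4R$.
2. Find a minimum vertex cover $C$ of this bipartite graph.
3. Give each example in $C$ the label of a nearest example outside $C$.

The running time is polynomial in $n$ and $|L|$.

To estimate the result, fix a set $W$ of $\nu=\nu_{4R}(f)$ vertices whose removal leaves the classes at distance greater than $4R$. Since $L\cap W$ is a vertex cover of the graph above, $|C|\le|L\cap W|$, and $\mathbf E|C|\le p\nu$.

Divide the cube into parallel $R$-dimensional subcubes, called cells. A cell contains on average $\mu=p2^R\ge\log n$ examples. By Chebyshev's inequality it contains fewer than $\mu/2$ with probability at most $4/\mu\to0$. Call a cell *good* if it contains an example outside $C\cup W$. Among the cells with at least $\mu/2$ examples, at most $4|L\cap W|/\mu$ are not good. Hence the expected number of vertices outside good cells is at most $4\nu+o(2^n)$.

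Let $x\notin W$ be a screened vertex of a good cell, and let $y$ be an example of that cell outside $C\cup W$. Then $\rho(x,y)\le R$, so $f(y)=f(x)$. Any example $z$ seen by $x$ is within $R$ of $x$, and so within $2R$ of $y$. Its label after editing is $f(y')$ for an example $y'\notin C$ with $\rho(z,y')\le2R$, where $y'=z$ if $z\notin C$. Both $y$ and $y'$ are outside $C$, and $\rho(y,y')\le4R$. Therefore $f(y')=f(y)=f(x)$, and $x$ is classified correctly.

By (1) with $\eta=1$, the expected number of unscreened vertices is $o(2^n)$. By Proposition 4, $\nu\le4r|\Gamma(f)|$ and $\nu=O(\nu_r(f))$. We have proved:

**Proposition 5.** For every $f$, the procedure relabels on average at most $l\,\nu_{4R}(f)/2^n$ examples. After it, the expected number of undecided or misclassified vertices is at most
$$5\nu_{4R}(f)+o(2^n)\le20\,r\,|\Gamma(f)|+o(2^n).$$
In particular, $f$ is recoverable after editing if $\nu_r(f)=o(2^n)$.

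We turn to obstacles that no editing removes. Give weights $w(x,z)\ge0$ to the pairs with $f(x)=0$ and $f(z)=1$, so that the weights at each vertex sum to at most 1. Denote the total weight by $|w|$. Let $\xi(x,z)$ be the indicator that $x$ sees $z$ before editing, divided by its probability $pq^{|[x,z]|-1}$. Put
$$A_x=\sum_zw(x,z)\xi(x,z),\qquad B_z=\sum_xw(x,z)\xi(x,z).$$
Two events of this kind either are incompatible or prescribe the same states on the intersection of their intervals. Consequently
$$\mathbf EA_x^2\le\sum_{z,z'}w(x,z)w(x,z')\,q^{-|[x,z]\cap[x,z']|}+\frac1p\sum_zw(x,z)^2q^{-|[x,z]|}, \tag{3}$$
$$\mathbf EB_z^2\le\frac1p\sum_{x,x'}w(x,z)w(x',z)\,q^{-|[x,z]\cap[x',z]|}. \tag{4}$$
In applying these bounds we use $q^{-j}\le4^{pj}$, which holds for $p\le1/2$.

Consider any editing. Let $D$ be the set of edited examples and $N$ the set of vertices not classified correctly afterwards. If $w(x,z)\xi(x,z)>0$ and $z\notin D$, then $x$ still sees an example labelled 1, so $x\in N$. By the Cauchy–Schwarz inequality,
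$$|w|\le\mathbf E\sum_{x\in N}A_x+\mathbf E\sum_{z\in D}B_z\le\Big(\mathbf E|N|\sum_x\mathbf EA_x^2\Big)^{1/2}+\Big(\mathbf E|D|\sum_z\mathbf EB_z^2\Big)^{1/2}.$$
Recovery after editing means $\mathbf E|N|=o(2^n)$ and $\mathbf E|D|=o(p2^n)$. This leads to:

**Proposition 6.** Suppose there are such weights with $|w|=\Omega(2^n)$, and with $\mathbf EA_x^2=O(1)$ and $\mathbf EB_z^2=O(1/p)$ uniformly in $x$ and $z$. Then $f$ is not recoverable after editing.

Suitable weights can be obtained by spreading out a matching. Suppose $\nu_h(f)\ne o(2^n)$. By Proposition 4, $\nu_{\lfloor h/2\rfloor}(f)\ge\alpha2^n$ for some fixed $\alpha>0$ and infinitely many $n$. For these $n$, take a set $X$ of at least $\alpha2^n$ zeros of $f$ and an injection $\varphi$ from $X$ to the ones of $f$ with $\rho(x,\varphi(x))\le h/2$.

Put $j=\lfloor h/4\rfloor$ and $V=|S(x,j)|$. Since $h=o(n)$, we have $V\ge(n/j)^j\ge2^h$ for large $n$. Define
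$$w(x,\varphi(x'))=\frac{|S(x,j)\cap S(x',j)|}{V^2},\qquad x,x'\in X,$$
and let all other weights be zero. The weights at each vertex sum to at most 1, each weight is at most $1/V\le p$, and
$$|w|=V^{-2}\sum_{u}|S(u,j)\cap X|^2\ge|X|^2/2^n\ge\alpha^22^n.$$
Pairs of positive weight are within distance $h$, so every power of $q$ that contributes to (3) or (4) is at most 4. Thus $\mathbf EA_x^2\le8$ and $\mathbf EB_z^2\le4/p$, and Proposition 6 applies.

If $h\ge c\log\log n$, then $r=O(h)$, and Proposition 4 gives $\nu_r=O(\nu_h)$. Combining this with Proposition 5, we obtain:

**Proposition 7.** If $f$ is recoverable after editing, then $\nu_h(f)=o(2^n)$. When $l\le2^n/(\log n)^c$ for a fixed $c>0$, this condition is also sufficient, and the procedure of Proposition 5 succeeds whenever any editing does.

As a consequence, the exponent found in [1] cannot be improved for any function whose two classes both have density at least a fixed $\alpha>0$. By Harper's theorem [13], a set of density between $\alpha/2$ and $1-\alpha/2$ has at least $c(\alpha)2^n/\sqrt n$ outside neighbours. Suppose the removal of a set $W$ of size $o(2^n)$ leaves the classes at distance greater than $h$. The first $\lfloor h\rfloor$ layers around the remainder of one class then lie in $W$, so $|W|\ge\lfloor h\rfloor c(\alpha)2^n/\sqrt n$. Hence recovery, with or without editing, requires $l=2^{n-o(\sqrt n)}$.

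It remains to show that the term $\log\log n$ is needed. For odd $t\le n$, choose $t$ disjoint blocks of $m=\lfloor n/t\rfloor$ variables. Let $f_t$ be the majority of the $t$ block parities. Denote by $\Lambda_i$ the set of vertices with exactly $i$ odd blocks. Then $|\Lambda_i|=C_t^i2^{n-t}$, and
$$|\Gamma(f_t)|=2\,C_t^{(t-1)/2}\,2^{n-t}\le\frac{2}{\sqrt t}\,2^n. \tag{5}$$

Assume $t=O(r^2)$ and put $k=\min(\lfloor r\rfloor-3,\lfloor\sqrt t\rfloor)$, so that $k=\Omega(\sqrt t)$. For each of the $k$ integers $i$ with $t/2-k<i<t/2$, join $x\in\Lambda_i$ to all vertices obtained by choosing $k$ of its even blocks and changing one variable in each. This defines a bipartite graph between the zeros $\Lambda_i$ and the ones $\Lambda_{i+k}$, with degrees $C_{t-i}^km^k$ and $C_{i+k}^km^k$ on the two sides.

Give each edge the reciprocal of the larger degree as its weight. The weights at each vertex sum to at most 1, and this graph has total weight $\min(|\Lambda_i|,|\Lambda_{i+k}|)$. Both indices are within $\sqrt t$ of $t/2$, so this minimum is $\Omega(2^n/\sqrt t)$. Summing over $i$ gives $|w|=\Omega(2^n)$. Passing to a subsequence, we may assume that one of the following two cases holds for all $n$.

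Suppose $h\ge\log\log n$. Every vertex cover of the weighted pairs has at least $|w|$ elements, so $\nu_k(f_t)=\Omega(2^n)$. As $k\le2h$, Proposition 4 gives $\nu_h(f_t)=\Omega(2^n)$, and Proposition 7 excludes recovery.

Suppose $h<\log\log n$. Then $k\le2\log\log n$, $1/p\le\log n$, and $m\ge\sqrt n$ for large $n$. Also $p2^k\le\frac18\log n$, so $q^{-2^k}\le n^{1/4}$. All edges at a given vertex have equal weight, at most $1/m$. Two independently chosen edges at that vertex change a common variable with probability at most $k/m$. If they do not, their intervals share only that vertex. By (3) and (4),
$$\mathbf EA_x^2\le\frac1q+\frac{kn^{1/4}}m+\frac{n^{1/4}}{pm}=O(1),\qquad \mathbf EB_z^2\le\frac1p\left(\frac1q+\frac{kn^{1/4}}m\right)=O(1/p).$$
Proposition 6 again excludes recovery. Thus:

**Proposition 8.** If $t\le n$ is odd and $t=O(r^2)$, then $f_t$ is not recoverable after editing. In particular, for $t\sim(\log\log n)^2$ the function $f_t$ is balanced and compact, and it is not recoverable after editing for any $h\to\infty$ with $h=o(n)$.

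Finally, let $\varepsilon=\varepsilon(n)\ge3/\sqrt n$. If $\varepsilon r\to0$, Proposition 5 applies to every function with $|\Gamma(f)|\le\varepsilon2^n$. Otherwise $\varepsilon r$ is bounded below by a positive constant along a subsequence. Take the least odd $t\ge4/\varepsilon^2$. Then $t\le n$ for large $n$, the bound (5) gives $|\Gamma(f_t)|\le\varepsilon2^n$, and $t=O(r^2)$ along that subsequence. Proposition 8 now completes the proof of the main result:

**Proposition 9.** Let $l=2^{n-h}$ with $h\to\infty$ and $h=o(n)$, and let $\varepsilon\ge3/\sqrt n$. All functions with $|\Gamma(f)|\le\varepsilon2^n$ are recoverable after editing if and only if
$$\varepsilon\left(\log\frac{2^n}{l}+\log\log n\right)\to0 .$$
Some $l$ in this range serves all these functions if and only if $\varepsilon=o(1/\log\log n)$.

## Conclusion

On random learning sets of the sizes considered, compactness alone does not justify logic separation. A boundary of size $o(2^n/r)$ does justify it once a vanishing share of the labels is corrected, and Proposition 9 shows that this order is exact for boundary allowances of at least $3\cdot2^n/\sqrt n$. The lower bounds concern the rule $F_0$ only and place no restriction on other recognition procedures. For an individual function, Proposition 7 decides recoverability after editing when $h=\Omega(\log\log n)$. For denser learning sets we have the necessary condition $\nu_h=o(2^n)$ and the sufficient condition $\nu_r=o(2^n)$, and an exact individual criterion remains open.
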